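# A Smoothing Newton Method for Nonlinear Diagonally Dominant Systems, and a Dichotomy for Piecewise Affine Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton method for equations $x=T(x)$ with $|T(x)-T(y)|\le A|x-y|$, where $A\ge0$ has spectral radius less than one and at most $k$ nonzeros per row. The method reaches relative error $\delta$ after $O(k\log(2k\kappa)\log(2k\kappa/\delta))$ linear systems, where $\kappa=\|(I-A)^{-1}\|_\infty$. It requires no differentiability, convexity, monotonicity or symmetry, and it applies to nonlinear complementarity problems dominated by such a matrix. We then classify the maximum-norm contractions built from affine maps and a fixed finite set of rational piecewise affine nonexpansive functions. If the mean of the two gradients at every kink has $\ell_1$-norm less than one, the number of linear systems needed is polylogarithmic in the condition number and the accuracy. Otherwise the problem is polynomial-time equivalent to simple stochastic games, and it is P-hard even when the condition number and the inverse accuracy are polynomially bounded.

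**Key words.** nonlinear complementarity problem, smoothing Newton method, diagonal dominance, iteration complexity, stochastic games

## 1 Introduction

Let $F:R^n\to R^n$ be continuous. The nonlinear complementarity problem NCP($F$) asks for $x\in R^n$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1.1}$$

Smoothing Newton methods rewrite (1.1) as a nonsmooth equation and linearize a smooth approximation of it at each step [4, 7, 8]. Li and Li [19] use an approximation obtained by integrating a smoothed sign function. At a kink, its gradient tends to the *mean of the two adjacent gradients*, and they use this limit to terminate on linear problems. Their convergence results give no bound on the number of steps. We ask which nonsmooth systems can be solved with very few linear systems. For piecewise affine contractions, the answer turns out to be decided by this mean.

The known bounds mostly concern linear or convex problems. A linear complementarity problem with an M-matrix needs at most $n$ linear systems [3]. A monotone one needs $O(\sqrt n)$ per bit of accuracy [18], and a polynomial bound for a smoothing Newton method in symmetric cone programming was recently proved in [13]. For symmetric M-matrices, Vladu [24] lowered $\sqrt n$ to $n^{1/3}$; see also [20] on parallel M-matrix scaling. For graph Laplacians, Chen, Peng and Wang [5] gave a nearly linear time algorithm. For general nonlinear maps, the ellipsoid method finds fixed points of Euclidean contractions in polynomial time [17]. For contractions in the maximum norm, Chen, Li and Yannakakis [6] obtained a polynomial number of queries, but not polynomial time.

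Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm. A function $g:R^k\to R$ is *nonexpansive* if $|g(y)-g(z)|\le\|y-z\|$. We study the system

$$x_i=T_i(x):=g_i(B_ix+b_i),\quad i=1,\dots,n, \tag{1.2}$$

where each $g_i:R^k\to R$ is nonexpansive, $B_i\in R^{k\times n}$, and $\|B_i\|\le\gamma=1-1/\kappa$ for some $\kappa\ge1$. It has a unique solution $x^*$. We prove two main results.

The first concerns maps with

$$|T(x)-T(y)|\le A|x-y|\quad\text{componentwise}, \tag{1.3}$$

where $A\ge0$ has spectral radius less than one. These are the P-contractions of Ortega and Rheinboldt [22], and (1.3) is the analogue of Dobrushin's condition [14]. If $A$ has boundedly many nonzeros per row, the equation $x=T(x)$ reduces to a number of linear systems that is polylogarithmic in $\|(I-A)^{-1}\|$ and the accuracy, however irregular $T$ is. Once a diagonal scaling is known, the total work is nearly linear. Polynomial solvability of this class already follows from [17] after scaling. To our knowledge, these stronger bounds are new.

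The second result is a complete classification of (1.2) when the $g_i$ come from a fixed finite set of rational piecewise affine functions that includes the identity. Either the same polylogarithmic bound holds, or the problem is equivalent to simple stochastic games [11]. Mayr and Subramanian [21] gave a classification in a similar spirit for Boolean networks.

Our method uses two known ideas. The Laplace density changes by a bounded factor under bounded shifts, a fact familiar from differential privacy [15]. Newton's method can be analyzed in boxes on which derivatives are multiplicatively stable [10]. The additional ingredient is an inequality which bounds the nonlinearity of a smoothed equation by its own margin of diagonal dominance.

Section 2 establishes this inequality. Section 3 gives the method, its complexity and the application to (1.1). Section 4 proves the classification.

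## 2 Properties of a Smoothing Approximation to Nonexpansive Functions

Let $\xi\in R^k$ have independent components with density $\frac12e^{-|t|}$. For a nonexpansive $g$ and $\epsilon>0$, put

$$g_\epsilon(y)=E\,g(y+\epsilon\xi)=\int g(z)\rho(z)\,dz,\qquad \rho(z)=(2\epsilon)^{-k}e^{-\|z-y\|_1/\epsilon}. \tag{2.1}$$

Then $\|\nabla g\|_1\le1$ almost everywhere, $g_\epsilon$ is continuously differentiable, and $\nabla g_\epsilon(y)=E\nabla g(y+\epsilon\xi)$. Moreover,

$$e^{-k\|h\|/\epsilon}\rho(z)\le\rho(z+h)\le e^{k\|h\|/\epsilon}\rho(z). \tag{2.2}$$

Define

$$\omega(y,\epsilon)=1-\|\nabla g_\epsilon(y)\|_1,\qquad V(y,\epsilon)=E\|\nabla g(y+\epsilon\xi)-\nabla g_\epsilon(y)\|_1 .$$

The first quantity is the diagonal dominance that smoothing gives to a row of the Newton matrix. The second measures how far $g$ is from being affine near $y$.

**Definition 2.1** *Let $K\ge1$ be an integer. A nonexpansive function $g$ is $K$-dissipative if $V(y,\epsilon)\le K\omega(y,\epsilon)$ for all $y$ and all $\epsilon>0$.*

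Adding variables on which $g$ does not depend preserves this property. From now on,

$$\Lambda=\lceil1+\ln(3k\kappa)\rceil .$$

**Proposition 2.2** *Let $g$ be $K$-dissipative and let $w\ge\max\{\omega(y,\epsilon),1/\kappa\}$.*

*(i) If $\|h\|\le\epsilon/k$, then*

$$\|\nabla g_\epsilon(y+h)-\nabla g_\epsilon(y)\|_1\le2Kkw\|h\|/\epsilon,$$

$$|g_\epsilon(y+h)-g_\epsilon(y)-\nabla g_\epsilon(y)^Th|\le Kkw\|h\|^2/\epsilon .$$

*(ii) $|\partial_\epsilon g_\epsilon(y)|\le K\Lambda w$ and $\|\partial_\epsilon\nabla g_\epsilon(y)\|_1\le Kk\Lambda w/\epsilon$.*

*(iii) $|g_\epsilon(y)-g(y)|\le\Lambda\epsilon$.*

**Proof** Write $D=\nabla g_\epsilon(y)$ and $Z=\nabla g(y+\epsilon\xi)-D$. Then $EZ=0$, $\|Z\|_1\le2$ and $E\|Z\|_1\le Kw$.

(i) We have

$$\nabla g_\epsilon(y+h)-D=\int(\nabla g(z)-D)(\rho(z-h)-\rho(z))\,dz .$$

By (2.2), $|\rho(z-h)-\rho(z)|\le2k\|h\|\rho(z)/\epsilon$. This gives the first inequality. The second follows by integrating along the segment from $y$ to $y+h$.

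(ii) Put $\lambda=\Lambda-1\ge1$. Since $E(\|\xi\|-\lambda)_+\le ke^{-\lambda}\le1/(3\kappa)$,

$$E\big[\|Z\|_1\max\{1,\|\xi\|\}\big]\le\lambda Kw+\frac{2}{3\kappa}\le K\Lambda w. \tag{2.3}$$

Differentiating under the integral sign and using $E\xi=0$ and $E\|\xi\|_1=k$, we get

$$\partial_\epsilon g_\epsilon(y)=E[Z^T\xi],\qquad \partial_\epsilon\nabla g_\epsilon(y)=\epsilon^{-1}E[(\|\xi\|_1-k)Z].$$

Both bounds follow from (2.3), because $|\,\|\xi\|_1-k|\le k\max\{1,\|\xi\|\}$.

(iii) This follows from $E\|\xi\|\le\lambda+ke^{-\lambda}\le\Lambda$. □

We next give two classes of dissipative functions. The first contains every nonexpansive function of one variable.

**Proposition 2.3** *Suppose that for some $a_j\ge0$ with $\sum_ja_j\le1$,*

$$|g(y)-g(z)|\le\sum_{j=1}^ka_j|y_j-z_j|\quad\text{for all }y,z. \tag{2.4}$$

*Then $g$ is $2$-dissipative.*

**Proof** The variable $X=\partial_jg(y+\epsilon\xi)$ lies in $[-a_j,a_j]$. Let $D_j=EX$ and choose $\sigma_j=\pm1$ with $\sigma_jD_j=|D_j|$. Then

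$$E|X-D_j|\le E|X-\sigma_ja_j|+|\sigma_ja_j-D_j|=2(a_j-|D_j|).$$

Summing over $j$ gives $V\le2\omega$. □

Piecewise affine functions are always taken to be continuous, with finitely many pieces. A pair $u\ne v$ is a *kink* of $g$ if, for some $z$ and all small $h$,

$$g(z+h)=g(z)+\max\{u^Th,v^Th\},$$

or the same identity holds with min in place of max. The kink is *lossless* if $\|(u+v)/2\|_1=1$. For nonexpansive $g$, this means that $\sigma^Tu=\sigma^Tv=1$ for some $\sigma\in\{\pm1\}^k$.

**Proposition 2.4** *A piecewise affine nonexpansive function without lossless kinks is $K$-dissipative for some $K$.*

**Proof** Fix a finite arrangement of hyperplanes such that $g$ is affine on each closed full-dimensional cell $P$, with gradient $u_P$. Write $P\sim Q$ if $P$ and $Q$ share a facet and $u_P\ne u_Q$. In that case $(u_P,u_Q)$ is a kink. Let $\mu$ be the measure with density $\rho$, and put $m(P,Q)=\min\{\mu(P),\mu(Q)\}$. The symbol $\lesssim$ hides constants independent of $y$ and $\epsilon$.

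Since $\nabla g_\epsilon(y)=\sum_P\mu(P)u_P$, the triangle inequality gives, for $P\ne Q$,

$$\omega\ge(2-\|u_P+u_Q\|_1)\,m(P,Q), \tag{2.5}$$

$$\|u_P-u_Q\|_1\,m(P,Q)\le V\le\sum_{P',Q'}\mu(P')\mu(Q')\|u_{P'}-u_{Q'}\|_1. \tag{2.6}$$

In particular, $m(P,Q)\lesssim\omega$ whenever $P\sim Q$.

*Case 1: $\epsilon\le1$.* It suffices to show

$$V\lesssim\sum_{P\sim Q}m(P,Q). \tag{2.7}$$

For a bounded smooth function $f$ of one variable, Fubini's theorem gives $E|f(\xi_1)-f(0)|\le E|f'(\xi_1)|$. Integrating out one coordinate at a time, we obtain in $k$ variables

$$E|f(\xi)-Ef(\xi)|\le2\sum_jE|\partial_jf(\xi)|.$$

Apply this to mollifications of the components of $\nabla g(y+\epsilon\,\cdot)$ and pass to the limit, using (2.2). With $dS$ denoting surface measure, the result is

$$V\lesssim\epsilon\sum_{P\sim Q}\int_{P\cap Q}\rho\,dS. \tag{2.8}$$

Write $P=\Pi+\operatorname{rec}P$, where $\Pi$ is a full-dimensional polytope and $\operatorname{rec}P$ is the recession cone. Every $z\in P$ lies in a translate of $\Pi$ contained in $P$. Shrink this translate towards $z$ by the factor $\epsilon$. By (2.2),

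$$\epsilon^k\rho(z)\lesssim\mu\{z'\in P:\|z'-z\|\le\epsilon\operatorname{diam}\Pi\}.$$

Integrate over $z\in P\cap Q$. For fixed $z'$, the points $z$ involved have surface measure $O(\epsilon^{k-1})$. Hence $\epsilon\int_{P\cap Q}\rho\,dS\lesssim\mu(P)$. The same holds with $\mu(Q)$, so (2.8) gives (2.7).

The proof of (2.7) did not use the hypothesis on kinks. If all hyperplanes pass through the origin, (2.7) holds for every $\epsilon>0$ by scaling.

*Case 2: $\epsilon\ge1$.* If $P,Q$ are fixed full-dimensional polyhedra with $\operatorname{rec}P\subset\operatorname{rec}Q$, then finitely many translates of $Q$ cover $P$. Thus (2.2) gives

$$\operatorname{rec}P\subset\operatorname{rec}Q\quad\Longrightarrow\quad\mu(P)\lesssim\mu(Q). \tag{2.9}$$

Call a cell *wide* if its recession cone is full-dimensional. For such a cell, $\mu(P)$ and $\mu(\operatorname{rec}P)$ are comparable by (2.9). The recession cones of the wide cells are the cells of the arrangement obtained by translating every hyperplane to the origin. The function $g^\infty(z)=\lim_{t\to\infty}g(tz)/t$ has gradient $u_P$ on $\operatorname{rec}P$.

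We claim that $\|u_P+u_Q\|_1<2$ if $P,Q$ are wide and $\operatorname{rec}P\sim\operatorname{rec}Q$. The hyperplanes separating $P$ from $Q$ are all parallel to the common facet of the two cones, whose normal is $u_P-u_Q$. So the gradients met along a segment from the interior of $P$ to that of $Q$ lie on the line through $u_P$ and $u_Q$. Two consecutive ones form a kink of $g$. If $\sigma^Tu_P=\sigma^Tu_Q=1$ for a sign vector $\sigma$, this kink would be lossless. This proves the claim.

Apply (2.6) and (2.7) to $g^\infty$, and then use (2.9), the claim and (2.5). We obtain

$$m(P,Q)\lesssim\omega\quad\text{for all wide }P,Q\text{ with }u_P\ne u_Q. \tag{2.10}$$

Now let $P$ be any cell. Take $r$ in the relative interior of $\operatorname{rec}P$, and a wide cell $P^*$ with $r\in\operatorname{rec}P^*$. The normal of a hyperplane separating $P$ from $P^*$ is orthogonal to $r$. As it does not change sign on $\operatorname{rec}P$, it is orthogonal to all of $\operatorname{rec}P$. A generic segment from $P$ to $P^*$ crosses only these hyperplanes, one at a time. Every cell $Q$ on the segment therefore has $\operatorname{rec}P\subset\operatorname{rec}Q$, and so $\mu(P)\lesssim\mu(Q)$. If $u_P\ne u_{P^*}$, two consecutive cells form a kink, and (2.5) gives $\mu(P)\lesssim\omega$.

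Finally, let $u_P\ne u_Q$. If $u_P\ne u_{P^*}$ or $u_Q\ne u_{Q^*}$, we have just shown that $m(P,Q)\lesssim\omega$. Otherwise $m(P,Q)\lesssim m(P^*,Q^*)\lesssim\omega$ by (2.10). The upper bound in (2.6) now gives $V\lesssim\omega$. □

## 3 A Smoothing Newton Method and Its Complexity

We consider (1.2) under the following assumption.

**Assumption 1.** Every $g_i$ is $K$-dissipative.

Let $T_\epsilon$ have components $(g_i)_\epsilon(B_ix+b_i)$. For $\theta\in[0,1]$, define

$$G(x,\theta,\epsilon)=x-\theta T_\epsilon(x),\qquad w_i(x,\theta,\epsilon)=1-\theta\gamma\|\nabla(g_i)_\epsilon(B_ix+b_i)\|_1 .$$

The parameter $\theta$ serves only to start the method. We have $w_i\ge\max\{1-\theta,1/\kappa\}$, and Proposition 2.2 applies to $g_i$ with $w=w_i$.

The Jacobian is $G'_x=I-J$, where row $i$ of $J$ has $\ell_1$-norm at most $1-w_i$. At an index with $|d_i|=\|d\|$ we have $|(G'_xd)_i|\ge w_i\|d\|$. This gives the maximum principle

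$$\|d\|\le\max_i|(G'_xd)_i|/w_i. \tag{3.1}$$

In particular, $G'_x$ is nonsingular.

**Algorithm 1**

**Step 0** Given $\delta\in(0,1)$, put $\beta=1/(16Kk)$ and $\tau=\beta/(4K\Lambda)$. If $T(0)=0$, return $0$. Otherwise set $x:=0$, $\theta:=0$ and $\epsilon:=\epsilon_0=\kappa\|T(0)\|$.

**Step 1** If $\theta=1$ and $10K\Lambda\epsilon\le\delta\|T(0)\|$, return $x$.

**Step 2** Solve $G+G'_xd=0$ at $(x,\theta,\epsilon)$, exactly or within the tolerance

$$|G_i+(G'_xd)_i|\le\beta\epsilon w_i/8,\quad i=1,\dots,n. \tag{3.2}$$

Set $x:=x+d$.

**Step 3** If $\theta<1$, set $\theta:=\min\{1,\ \theta+\tau(1-\theta+1/\kappa)/14\}$. Otherwise set $\epsilon:=(1-\tau)\epsilon$. Go to Step 1.

Call $(x,\theta,\epsilon)$ *$\alpha$-centered* if $|G_i|\le\alpha\epsilon w_i$ for every $i$.

**Lemma 3.1** *Suppose that Assumption 1 holds, $(x,\theta,\epsilon)$ is $\beta$-centered and $d$ satisfies (3.2). Then $\|d\|\le9\beta\epsilon/8$, and $(x+d,\theta,\epsilon)$ is $\beta/3$-centered.*

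**Proof** The bound on $d$ follows from (3.1). Apply Proposition 2.2(i) with $h=B_id$. Since $Kk\beta=1/16$,

$$|G_i(x+d,\theta,\epsilon)|\le\Big(\frac18+\frac{81}{1024}\Big)\beta\epsilon w_i\le\frac14\beta\epsilon w_i,$$

$$w_i(x+d,\theta,\epsilon)\ge\Big(1-\frac9{64}\Big)w_i\ge\frac34w_i,$$

where $w_i=w_i(x,\theta,\epsilon)$. The conclusion follows. □

**Lemma 3.2** *Suppose that Assumption 1 holds, and let $x(\theta)$ be the fixed point of $\theta T$.*

*(i) If $(x,\theta,\epsilon)$ is $\beta/3$-centered, then $(x,\theta,(1-\tau)\epsilon)$ is $\beta$-centered.*

*(ii) If $(x,\theta,\epsilon)$ is $\beta$-centered, then $\|x-x(\theta)\|\le5K\Lambda\epsilon$.*

**Proof** (i) Put $\epsilon'=(1-\tau)\epsilon$ and $w_i'=w_i(x,\theta,\epsilon')$. By Proposition 2.2(ii), $\ln w_i$ is a Lipschitz function of $\ln\epsilon$ with constant $Kk\Lambda$. As $\tau Kk\Lambda\le1/64$,

$$w_i(x,\theta,t)\le(1-\tau)^{-Kk\Lambda}w_i'\le\tfrac{64}{63}w_i'\quad\text{for }t\in[\epsilon',\epsilon].$$

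The other bound in Proposition 2.2(ii) now gives

$$|G_i(x,\theta,\epsilon')|\le\tfrac{64}{63}\big(\beta/3+\tau K\Lambda\big)\epsilon w_i'\le\big(\tfrac{64}{63}\big)^2\tfrac7{12}\beta\epsilon'w_i'\le\beta\epsilon'w_i'.$$

(ii) Keep $\theta$ fixed, and alternate exact Newton steps with multiplications of $\epsilon$ by $1-\tau$ indefinitely. By Lemma 3.1 and (i), all resulting triples are $\beta$-centered. The steps have total length at most $9\beta\epsilon/(8\tau)\le5K\Lambda\epsilon$. Hence the points converge, and by Proposition 2.2(iii) their limit is a fixed point of $\theta T$. □

**Theorem 3.3** *Under Assumption 1, Algorithm 1 returns $x$ with $\|x-x^*\|\le\delta\|x^*\|$ after*

$$O\big(K^2k\,\log(2k\kappa)\,\log(2Kk\kappa/\delta)\big)$$

*linear systems. The implied constant is absolute.*

**Proof** We show that the triple is $\beta$-centered at every visit to Step 1. Initially $G=0$. By Lemmas 3.1 and 3.2(i), only an increase of $\theta$ remains to be checked.

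Just before such an increase, $\epsilon=\epsilon_0$ and the triple is $\beta/3$-centered. Since $\|x(\theta)\|\le\kappa\|T(0)\|=\epsilon_0$, Lemma 3.2(ii) and Proposition 2.2(iii) give

$$\|T_{\epsilon_0}(x)\|\le\|T(0)\|+\|x\|+\Lambda\epsilon_0\le(2+5K\Lambda+\Lambda)\epsilon_0\le7K\Lambda\epsilon_0 .$$

The increase of $\theta$ is at most $\tau w_i/7$ for every $i$. It changes $G_i$ by at most $\beta\epsilon_0w_i/4$ and $w_i$ by at most $w_i/64$. The new triple is therefore $\beta$-centered.

Until $\theta$ reaches $1$, each iteration multiplies $1-\theta+1/\kappa$ by $1-\tau/14$. This takes at most $\lceil14\tau^{-1}\ln(1+\kappa)\rceil$ iterations. The stopping test is met after at most $\lceil\tau^{-1}\ln(10K\Lambda\kappa/\delta)\rceil$ more. Since $\tau^{-1}=64K^2k\Lambda$, the count follows. At termination, Lemma 3.2(ii) gives $\|x-x^*\|\le\delta\|T(0)\|/2\le\delta\|x^*\|$. □

**Corollary 3.4** *Let $T$ satisfy (1.3), where $A\ge0$ has spectral radius less than one and at most $k$ nonzeros per row. Put $\kappa=\|(I-A)^{-1}\|$. After a diagonal scaling, Algorithm 1 finds the fixed point of $T$ with relative error $\delta$ using $O(k\log(2k\kappa)\log(2k\kappa/\delta))$ linear systems.*

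**Proof** We may assume $A\ne0$. Let $e$ be the vector of ones and solve $(I-A)v=e$. Then $e\le v\le\kappa e$ and $Av=v-e\le\gamma v$, where $\gamma=1-1/\kappa>0$.

In the variables $\tilde x_j=x_j/v_j$, the function $T_i/v_i$ has coordinatewise Lipschitz constants $a_{ij}v_j/v_i$, whose sum is at most $\gamma$. It is therefore a function satisfying (2.4) of at most $k$ of the numbers $\gamma\tilde x_j$. Apply Proposition 2.3 and Theorem 3.3 with accuracy $\delta/\kappa$. □

We now return to the complementarity problem.

**Corollary 3.5** *Let $F$ be continuous, and let $C$ be a nonsingular M-matrix such that, for all $x$, all $t\ge0$ and all $j\ne i$,*

$$F_i(x+te_i)-F_i(x)\ge c_{ii}t,\qquad|F_i(x+te_j)-F_i(x)|\le|c_{ij}|t,$$

*where $e_j$ is the $j$th unit vector. Put $\kappa=\|C^{-1}\operatorname{diag}(C)\|$. If $C$ has at most $k$ off-diagonal nonzeros per row, then NCP($F$) has a unique solution, which is found within the bound of Corollary 3.4. If $F_i(x)=f_i(x_i)+\sum_{j\ne i}m_{ij}x_j$, the bound holds with $k=1$ and no sparsity assumption.*

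**Proof** Let $r_i(x)$ be the unique zero of $F_i$ as a function of its $i$th variable, the others being fixed. Since $F_i(x)$ has the sign of $x_i-r_i(x)$, problem (1.1) is equivalent to

$$x_i=T_i(x):=\max\{0,r_i(x)\},\quad i=1,\dots,n.$$

The hypotheses give (1.3) with $A=I-\operatorname{diag}(C)^{-1}C$. Its spectral radius is less than one because $C$ is a nonsingular M-matrix.

In the last case, $T_i$ is a nonexpansive function of the single form $\sum_{j\ne i}m_{ij}x_j/c_{ii}$. The same scaling then gives (1.2) with $k=1$. □

For example, take the five-point discretization, with mesh size $h\le1/2$, of an obstacle problem for $-\Delta u+f(u)$ on the unit square with Dirichlet conditions. Here $\kappa=O(h^{-2})$. Thus $O(\log(1/h)\log(1/(h\delta)))$ linear systems suffice, uniformly over all continuous nondecreasing $f$.

So far we have not counted the cost of the $k$-dimensional integrals (2.1). For the total work we use the following known result [1, 9]. Suppose that $J\ge0$ has $m$ nonzeros and $\|J\|\le1-1/\kappa$. Then a vector $d$ with $\|(I-J)d-r\|\le\alpha\|r\|$ can be found in $(n+m)\log^{O(1)}(2n\kappa/\alpha)$ expected operations. A signed matrix $J=J_+-J_-$ reduces to this case by using $\begin{pmatrix}J_+&J_-\\J_-&J_+\end{pmatrix}$ and the right-hand side $(r,-r)$.

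**Theorem 3.6** *Fix $k$ and a finite set $\mathcal G$ of piecewise affine nonexpansive functions without lossless kinks. Suppose that each $g_i$ in (1.2) belongs to $\mathcal G$ or satisfies (2.4), and that the $B_i$ have $m$ nonzeros in total. Then Algorithm 1 can be implemented with an expected*

$$(n+m)\log^{O(1)}(2n\kappa/\delta)$$

*arithmetic operations and point evaluations of the $g_i$. The constants, including the exponent, depend only on $k$ and $\mathcal G$.*

**Proof** By Propositions 2.3 and 2.4, $K$ is a constant. Put $\eta=\beta/24$. Suppose that we compute $(g_i)_\epsilon$ within $\eta\epsilon w_i$ and its gradient within $\eta w_i$ in $\ell_1$-norm. Suppose also that we solve the resulting Newton system with residual at most $\eta\epsilon/\kappa$.

Row $i$ of the approximate matrix $\hat J$ has $\ell_1$-norm at most $1-(1-\eta)w_i$. The argument for (3.1) gives $\|d\|\le(\beta+2\eta)\epsilon/(1-\eta)\le\epsilon$. The true residual in row $i$ is then at most $3\eta\epsilon w_i$, which is (3.2). Since $\|\hat J\|\le1-1/(2\kappa)$ and the right-hand side has norm at most $\epsilon$, the solver quoted above applies.

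It remains to compute the approximations. Drop the index $i$ and put $f(\xi)=g(y+\epsilon\xi)-g(y)$. Then

$$g_\epsilon(y)=g(y)+Ef(\xi),\qquad\partial_jg_\epsilon(y)=\epsilon^{-1}E[f(\xi)\operatorname{sgn}\xi_j]. \tag{3.3}$$

We make three replacements in these integrals, each with $L^1$-error at most $\eta\epsilon w/(3k)$.

First, if $g$ satisfies (2.4), replace it by its multilinear interpolant $\hat g$ on the grid $y+hZ^k$, where $h=\eta\epsilon/(18k)$. Take $\sigma$ as in the proof of Proposition 2.3 and put $\phi(z)=\sum_j\sigma_ja_jz_j-g(z)$. This function is nondecreasing in each $\sigma_jz_j$. Interpolation reproduces affine functions, so

$$|\hat g(z)-g(z)|\le\phi(z+h\sigma)-\phi(z-h\sigma).$$

Since $\sigma^T\nabla\phi\ge0$ and $kh\le\epsilon$, inequality (2.2) yields

$$E|(\hat g-g)(y+\epsilon\xi)|\le6h\,E[\sigma^T\nabla\phi(y+\epsilon\xi)]=6h\sum_j\big(a_j-|\partial_jg_\epsilon(y)|\big)\le6hw .$$

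Second, restrict $\xi$ to a cube of side $O(\log2\kappa)$. Third, on each orthant of this cube, replace the exponential density by its Taylor polynomial of degree $O(\log2\kappa)$. These two errors are small enough because $|f(\xi)|\le\epsilon(1+\|\xi\|)$, also after interpolation, and $w\ge1/\kappa$.

The integrands in (3.3) are now polynomials of degree $O(\log2\kappa)$ on $O(\log2\kappa)^k$ polytopes, each with boundedly many facets. They can be integrated exactly in $\log^{O(1)}(2\kappa)$ operations. □

## 4 A Dichotomy for Piecewise Affine Systems

Fix a finite set $\mathcal G$ of piecewise affine nonexpansive functions with rational coefficients. An instance of FIX($\mathcal G$) consists of integers $\kappa$ and $1/\delta$ and a system (1.2) with rational data, in which each $g_i$ is a member of $\mathcal G$ or the identity on $R$. The task is to find $x$ with $\|x-x^*\|\le\delta\|x^*\|$. In the *unary version*, $\kappa$ and $1/\delta$ are written in unary. As usual, NC refers to polylogarithmic parallel time with polynomially many processors.

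**Theorem 4.1** *(i) Suppose that no member of $\mathcal G$ has a lossless kink. Then Algorithm 1 solves FIX($\mathcal G$) with $O(\log(2\kappa)\log(2\kappa/\delta))$ linear systems, where the constant depends only on $\mathcal G$. The problem is solvable in polynomial time, and its unary version is in NC.*

*(ii) Suppose that some member of $\mathcal G$ has a lossless kink. Then FIX($\mathcal G$) is polynomial-time Turing equivalent to computing the values of simple stochastic games, and its unary version is P-hard.*

For (ii), we show that a single lossless kink suffices to imitate the maximum. By a *circuit* we mean an acyclic composition of members of $\mathcal G$ and rational nonexpansive affine functions. Every circuit is nonexpansive.

**Lemma 4.2** *Suppose that $g\in\mathcal G$ has a lossless kink. There are rational constants $s,\nu>0$ such that, for every odd $N$, some circuit of size $O(N^2)$ and depth $O(N)$ computes $\max\{a,b\}$ on $[-s,s]^2$ with error at most $2se^{-\nu^2N/2}$. Its intermediate values on this square are bounded independently of $N$.*

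**Proof** Let $(u,v)$ be the kink. Choose a rational point $z$ and a rational $s>0$ such that its defining identity holds for $\|h\|\le s$. One of the circuits $g(z+h)-g(z)$ and $g(z)-g(z-h)$ then equals $\max\{u^Th,v^Th\}$.

Let $\sigma^Tu=\sigma^Tv=1$. The numbers $\sigma_ju_j$ and $\sigma_jv_j$ form two different probability vectors. Substitute $h_j=\sigma_ja$ if $|u_j|>|v_j|$, and $h_j=\sigma_jb$ otherwise. This gives

$$\max\{\alpha a+(1-\alpha)b,\ \alpha'a+(1-\alpha')b\},\qquad0\le\alpha'<\alpha\le1.$$

Average this function with the one obtained by exchanging $a$ and $b$. With $\nu=\alpha-\alpha'$, the result is

$$\Psi(a,b)=\frac{1+\nu}2\max\{a,b\}+\frac{1-\nu}2\min\{a,b\}.$$

Start from a list of $(N+1)/2$ copies of $a$ followed by $(N+1)/2$ copies of $b$. Replace the list by the values of $\Psi$ on consecutive pairs, and do this $N$ times. Every list is monotone in the same direction, with entries between $a$ and $b$. The final value is therefore

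$$\max\{a,b\}-|a-b|\Pr(X<N/2),$$

where $X$ is binomial with parameters $N$ and $(1+\nu)/2$. By Hoeffding's inequality, the probability is at most $e^{-\nu^2N/2}$. □

**Proof of Theorem 4.1** (i) The iteration bound follows from Proposition 2.4 and Theorem 3.3.

Use the approximations from the proof of Theorem 3.6. They are computed row by row, by integrating polynomials of degree $O(\log2\kappa)$ over boundedly many simplices of fixed dimension. Solve each linear system exactly, and round $d$ to a dyadic grid of spacing between $\eta\epsilon/(4\kappa)$ and $\eta\epsilon/(2\kappa)$. Then (3.2) holds, and all numbers have polynomial length. Each iteration is in NC, since rational linear systems are [12]. The number of iterations is polynomial in the input length, and polylogarithmic in the unary version.

(ii) Consider a system of $n$ equations, each of one of the forms

$$y_i=\gamma\max\{y_j,y_l\},\quad y_i=\gamma\min\{y_j,y_l\},\quad y_i=\gamma\frac{y_j+y_l}2,\quad y_i=0,\quad y_i=1, \tag{4.1}$$

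with $\gamma=1-1/\kappa$. Its solution $y^*$ lies in $[0,1]^n$. We reduce the computation of $y^*$ within $\delta$ to FIX($\mathcal G$).

Replace the constant $1$ by $s$. Replace each maximum by the circuit of Lemma 4.2, and each minimum likewise, using $\min\{a,b\}=-\max\{-a,-b\}$. Give every node its own variable, and multiply every resulting matrix $B_i$ by $1-1/\kappa'$. This is a system (1.2) with parameter $\kappa'$ and $O(nN^2)$ variables.

Eliminating the internal variables leaves an equation $y=\Phi(y)$, where $\Phi$ is a $\gamma$-contraction. At $sy^*$, the unperturbed circuits have bounded intermediate values. The factors $1-1/\kappa'$ thus add an error $O(1/\kappa')$ per layer, and

$$\|\Phi(sy^*)-sy^*\|=O\big(e^{-\nu^2N/2}+N/\kappa'\big).$$

The distance from $sy^*$ to the fixed point of $\Phi$ is at most $\kappa$ times this. It is below $s\delta/2$ for suitable $N=O(\log(2\kappa/\delta))$ and $\kappa'=O(\kappa N/\delta)$. All variables of the new solution are then bounded by a constant. Hence relative accuracy $c\delta$, for a small constant $c$, gives $y^*$ within $\delta$.

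A monotone Boolean circuit with $n$ nodes is a system (4.1), with maximum for OR and minimum for AND. For $\kappa=4n$, false nodes have value $0$ and true nodes have value at least $\gamma^n\ge3/4$. Thus $\delta=1/4$ decides the output. Here $\kappa'=O(n\log 2n)$, and the construction uses logarithmic space. The monotone circuit value problem is P-complete [16], so the unary version is P-hard.

By Condon [11], the values of a simple stochastic game with $n$ vertices can be recovered by rounding an approximate solution of its system (4.1), with $\kappa$ and $1/\delta$ of size $2^{O(n)}$. The construction is then polynomial. So simple stochastic games reduce to FIX($\mathcal G$).

Conversely, a piecewise affine function is a maximum of minima of its affine pieces [23]. Hence (1.2) can be written as

$$x_i=\max_a\min_b\,(r_{iab}+p_{iab}^Tx),\qquad\|p_{iab}\|_1\le\gamma .$$

Add variables $\bar x_i=-x_i$, with the negated equations, and use them to make all coefficients of variables nonnegative. The doubled system is a contraction with solution $(x^*,-x^*)$. Introduce a state for each inner minimum or maximum, and an absorbing state of value zero to receive missing probability. After rescaling the rewards, these are the value equations of a turn-based stochastic game with discount factor $(1+\gamma)/2$, whose square is at least $\gamma$. By Andersson and Miltersen [2], solving such games, with all data in binary, reduces in polynomial time to solving simple stochastic games. □

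**Remark** The functions $\max\{0,t\}$ and $|t|$ fall under (i), with mean slopes $1/2$ and $0$. So does $\max\{a,b/2\}$, although it violates (2.4). The function $\max\{a,b\}$ falls under (ii), and so does $(a+b)/2+\nu|a-b|/2$ for every fixed rational $\nu\in(0,1]$, however small. Unless NC $=$ P, no method whose iterations are in NC can attain a polylogarithmic iteration bound in case (ii). We do not know whether the two logarithmic factors in Theorem 3.3, or the factor $k$, are necessary.
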